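# Which local filters preserve predictive information in a nonequilibrium critical model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tchernookov and Nemenman argued that the divergent part of predictive information is unchanged by invertible filters whose kernels have compact support or decay at least exponentially. We determine how far this holds for their Langevin model, with noise exponent $2<\alpha<4$, observed in continuous time through the identity plus a causal convolution. Suppose first that the kernel is a superposition of exponentials with real rates $\lambda$ bounded away from zero. If $\sum 1/\lambda<\infty$, then at the critical point, and for every fixed gap between past and future, the filter changes the information by a bounded amount. If $\sum 1/\lambda=\infty$, the filtered future determines the whole past, and the information is infinite across every gap. Among kernels that decay faster than all exponentials, compact support gives invariance at the critical point once the gap exceeds the support, and every other kernel gives infinite information. The main tool is a relative entropy bound for a diffusion with multiplicative noise that drives infinitely many relaxation modes.

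**Keywords:** predictive information · phase transitions · multiplicative noise · Müntz's theorem

## 1 Introduction

An order parameter is useful when it describes the system and not the apparatus. This requirement is especially demanding for quantities built from the full distribution of a trajectory. Every instrument has a memory, and such quantities can respond to details that no low-order correlation function would register.

Predictive information, the mutual information between the past and the future of a time series, is a quantity of this kind. Bialek, Nemenman and Tishby [1] proposed to classify processes by how it grows with the duration $T$ of the past. Insensitivity of the divergent term to local, invertible transformations is part of their case for this classification.

Tchernookov and Nemenman [2] carried the proposal to nonequilibrium transitions. They studied a Langevin equation with an absorbing state and reported logarithmic growth at its critical point. To remove the divergence caused by continuous time, they placed a finite gap between the past and the future. They also argued that the divergent term survives invertible filtering, provided the kernel is compactly supported or decays exponentially or faster. The precise conditions were left open.

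The rigorous results known to us concern other situations. Invariance under one-to-one maps applied at each instant is elementary [3]. For stationary Gaussian processes, the question reduces to one about the spectrum [4]. The effect of filters on extensive quantities, such as entropy rates, is studied in [5, 6]. None of these controls the past–future information of a filtered nonlinear diffusion.

In this paper, we settle the question for the model of [2] and two classes of kernels: superpositions of real exponentials, and kernels that decay faster than exponentially. In the first class, the answer is given by Müntz's condition on the relaxation rates. In the second, it is given by compact support. In both, a filter that fails the test makes the information infinite, however weak the filter and however long the gap.

The failure occurs because multiplicative noise lets an observer read the signal from the quadratic variation of the record. Subtracting the signal then exposes the memory of the instrument. A related use of quadratic variation is known for stochastic equations with a delay in the noise coefficient [7, 8]. Here the dynamics is Markovian, and the memory lies in a linear detector.

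The converse is harder. One must show that the noise within an arbitrarily short gap conceals the past from infinitely many exactly observed modes. For linear equations with additive noise, this kind of smoothing is equivalent to null controllability [9], where Müntz's condition is classical [10]. For related infinite-dimensional systems with multiplicative noise, the results we know give smoothing only asymptotically in time [8, 11]. We prove a finite-time bound under Müntz's condition alone, with no assumption on the spacing of the rates.

## 2 The model

The dynamics of [2] is the Itô equation
$$
dx=-x(x^2+\tau)\,dt+\sqrt2\,\sigma |x|^{\alpha/2}\,dW,\qquad x(0)=x_0>0. \tag{1}
$$
Throughout, $x_0$ is deterministic, $\sigma>0$, and $2<\alpha<4$, the range studied there. The critical point is $\tau=0$. The coefficients are locally Lipschitz and vanish at zero, so $x$ stays positive. It does not explode, because $e^{-|\tau|t}x(t)$ is a positive local supermartingale.

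The instrument records
$$
\chi(t)=x(t)+\int_0^t\ell(t-u)\,x(u)\,du. \tag{2}
$$
We always assume that $\ell$ is *local*: it has bounded variation on bounded intervals, and $|\ell(t)|\le Ae^{-ct}$ for some $A,c>0$.

Equation (2) is a Volterra equation of the second kind, so $\chi_{[0,T]}$ and $x_{[0,T]}$ determine each other for every $T$. If $A<c$, the Neumann series bounds the kernel of the inverse by $Ae^{-(c-A)t}$. None of our conclusions changes when $\ell$ is multiplied by a small nonzero constant. All examples below can therefore be taken close to the identity, with an exponentially decaying inverse.

For $T,s>0$, the predictive information across a gap $s$ is
$$
I_\chi(T|s)=I\big[\chi_{[0,T]}\,;\,\chi_{[T+s,\infty)}\big],
$$
and $I_x(T|s)$ is defined in the same way. Logarithms are natural, $H$ is discrete entropy, and $D$ is relative entropy.

We first identify what the future record contains. Define the history
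$$
h_t(u)=x(t-u)\mathbf 1_{u\le t},
$$
viewed as an element of $L^2(0,\infty)$. Let $\Pi$ be the orthogonal projection onto the closed span of the translates $\ell(v+\cdot)$, $v\ge0$.

**Lemma 1.** *For every local kernel and every $\tau$,*
$$
I_\chi(T|s)=I\big[x_{[0,T]}\,;\,x(T+s),\,\Pi h_{T+s}\big]\ \ge\ I_x(T|s). \tag{3}
$$
*If $\Pi$ is injective on $L^2(0,T+s)$, then $\chi_{[T+s,\infty)}$ determines $x_{[0,T]}$ almost surely, and $I_\chi(T|s)=\infty$.*

*Proof.* Put $T'=T+s$. The convolution in (2) is locally Lipschitz in $t$. Hence the quadratic variation of $\chi$ on any interval equals $2\sigma^2\int x^\alpha dt$ over that interval. Since $x$ is positive and continuous, $\chi_{[T',\infty)}$ determines $x_{[T',\infty)}$.

For $v\ge0$,
$$
\chi(T'+v)=x(T'+v)+\int_0^v\ell(v-u)\,x(T'+u)\,du+\langle \ell(v+\cdot),h_{T'}\rangle .
$$
Thus the future record is equivalent to the pair $(x_{[T',\infty)},\Pi h_{T'})$. The Markov property of $x$ gives (3).

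If $\Pi$ is injective on $L^2(0,T')$, the restricted translates span a dense subspace of $L^2(0,T')$, so the future determines $h_{T'}$. The law of $x_{[0,T]}$ has no atoms, because (1) recovers $W_{[0,T]}$ from it. The mutual information is therefore infinite. ∎

## 3 Invariance of predictive information

A detector made of overdamped linear elements has a kernel
$$
\ell(t)=\int e^{-\lambda t}\,\mu(d\lambda). \tag{4}
$$
Here $\mu$ is a nonzero finite signed measure whose support $\Lambda$ has a smallest point $\lambda_1>0$. Such a kernel is local. We call $\Lambda$ its set of rates.

**Theorem 1.** *Let $\ell$ have the form (4).*

*(a) If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, which includes every uncountable $\Lambda$, then $I_\chi(T|s)=\infty$ for all $\tau$ and all $T,s>0$.*

*(b) If $\sum_{\lambda\in\Lambda}1/\lambda<\infty$ and $\tau=0$, then for every $s>0$ both informations are finite, and*
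$$
0\le I_\chi(T|s)-I_x(T|s)\le C\qquad\text{for all }T>0. \tag{5}
$$
*The constant depends only on $\Lambda,s,\alpha,\sigma,x_0$.*

For example, $\sum_{j\ge1}2^{-j}e^{-j^2t}$ preserves the divergent term, while
$$
\sum_{j\ge1}2^{-j}e^{-jt}=\frac1{2e^t-1}
$$
makes the information infinite.

Faster decay does not help. Write $\hat\ell(p)=\int_0^\infty e^{-pt}\ell(t)\,dt$.

**Theorem 2.** *Let $\ell$ be local.*

*(a) If $\hat\ell$ is not a quotient of two entire functions of exponential type, then $I_\chi(T|s)=\infty$ for all $\tau$ and all $T,s>0$. This applies whenever $\ell$ decays faster than every exponential and has unbounded essential support, as $e^{-t^2}$ does.*

*(b) If $\ell$ vanishes outside $[0,w]$ and $\tau=0$, then (5) holds for every $s>w$, with a constant independent of $T$.*

We prove the lower bounds now. The upper bounds occupy Sections 4 and 5.

*Proof of Theorem 1(a).* Put $e_\lambda(u)=e^{-\lambda u}$. A function $h$ is orthogonal to all translates of $\ell$ exactly when
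$$
\int e^{-\lambda v}\,\hat h(\lambda)\,\mu(d\lambda)=0\qquad\text{for all }v\ge0 .
$$
By uniqueness of Laplace transforms and continuity of $\hat h$, this means that $\hat h$ vanishes on $\Lambda$. Hence
$$
\Pi\ \text{ projects onto }\ \overline{\operatorname{span}}\{e_\lambda:\lambda\in\Lambda\}. \tag{6}
$$
For $h\neq0$, the function $\hat h$ lies in the Hardy space $H^2$ of the right half-plane. Its positive zeros therefore satisfy the Blaschke condition $\sum\lambda/(1+\lambda^2)<\infty$. If $\sum_\Lambda1/\lambda$ diverges, it follows that $\Pi$ is the identity; this is the Müntz–Szász theorem. Lemma 1 applies. ∎

*Proof of Theorem 2(a).* The argument is familiar from the theory of cyclic vectors of the backward shift [12]. Suppose $\Pi$ is not injective on $L^2(0,T+s)$. Reversing time in a null vector gives a nonzero $k\in L^2(0,T+s)$ such that $\ell*k$ vanishes beyond $T+s$. Then $\hat\ell=\widehat{\ell*k}/\hat k$ is a quotient of entire functions of exponential type. Together with Lemma 1, this proves the first assertion.

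If $\ell$ decays faster than every exponential, then $\hat\ell$ is entire. An entire quotient of functions of exponential type has exponential type [13]. Since $\hat\ell$ is square integrable on the imaginary axis, the Paley–Wiener theorem would then force $\ell$ to have compact support. ∎

## 4 Coupling two histories

Assume from now on that $\sum_\Lambda1/\lambda<\infty$, with $\Pi$ as in (6). In this section, we consider a general scalar equation
$$
dx=b(x)\,dt+g(x)\,dW, \tag{7}
$$
where $b$ and $g$ are $K$-Lipschitz, $K\ge1$, and $g\ge g_0>0$.

An initial condition is a pair $a=(x(0),h)\in\mathbb R\times L^2(0,\infty)$. The history evolves by $h_t(u)=x(t-u)$ for $u\le t$ and $h_t(u)=h(u-t)$ for $u>t$. Let $P_s^a$ be the law of $(x(s),\Pi h_s)$. It depends on $h$ only through $\Pi h$.

**Proposition 3.** *For every $s>0$ there is a constant $C=C(\Lambda,s)$ such that*
$$
D\big(P_s^a\,\|\,P_s^{\tilde a}\big)\le \frac{CK^4}{g_0^2}\Big(|x(0)-\tilde x(0)|^2+\|\Pi(h-\tilde h)\|^2\Big). \tag{8}
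$$

Müntz's condition is also necessary here. Without it, $\Pi$ is the identity, and different histories give mutually singular laws.

To prove (8), we add a drift to the second solution that makes all its detector modes agree with those of the first by time $s$. We alternate between cancelling slow modes and letting fast ones decay, following Lebeau and Robbiano [14]; see [15] for a stochastic use of their scheme. Multiplicative noise spoils each cancellation. We correct this with a feedback of increasing gain, in the spirit of Wang's coupling [16]. The task is to keep both the total time and the total cost finite.

For a cutoff $\kappa$, let $\Lambda_\kappa=\Lambda\cap(0,\kappa]$, and let $\Pi_\kappa$ project onto the span of the corresponding exponentials. Define
$$
M(\kappa)=\sum_{\lambda\in\Lambda}\log\Big(1+\frac{\kappa^2}{\lambda^2}\Big).
$$
This function increases continuously from $0$ to $\infty$, and
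$$
|\Lambda_\kappa|\le2M(\kappa),\qquad \kappa\le\lambda_1e^{M(\kappa)/2},\qquad \int_0^\infty\frac{M(\kappa)}{\kappa^2}\,d\kappa=\pi\sum_\Lambda\frac1\lambda. \tag{9}
$$
Let $S_t$ be the right shift by $t$ on $L^2(0,\infty)$. Appendices A and B prove two deterministic estimates.

**Lemma 4.** *Let $\kappa$ be sufficiently large, and suppose $\delta=100M(\kappa)/\kappa\le1$. There is a linear map $h\mapsto f\in H_0^1(0,\delta)$ such that*
$$
\langle h,e_\lambda\rangle+\int_0^\delta e^{\lambda v}f(v)\,dv=0\quad(\lambda\in\Lambda_\kappa),
\qquad
\sup|f|^2\le\|f'\|^2\le e^{6M(\kappa)}\|\Pi_\kappa h\|^2 .
$$

**Lemma 5.** *If $\Pi_\kappa h=0$ and $\kappa'>\kappa$, then*
$$
\|\Pi_{\kappa'}S_th\|\le3^{|\Lambda_{\kappa'}|}e^{-\kappa t/2}\|h\|. \tag{10}
$$
*Moreover, every $h\in L^2(0,\infty)$ satisfies*
$$
\|\Pi h\|^2\le C(\Lambda)\int_0^\infty e^{-\lambda_1u}h(u)^2\,du. \tag{11}
$$

*Proof of Proposition 3.*

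**The schedule.** For $k\ge0$, put $M_k=(3/2)^k$, and define $\kappa_k$ by $M(\kappa_k)=M_k$. Set
$$
\delta_k=100M_k/\kappa_k,\qquad G_k=e^{6M_k},\qquad \gamma_k=2K^2G_k^6 .
$$
By (9),
$$
\sum_k\frac{M_k}{\kappa_k}=\int_0^\infty\sum_{k:\,\kappa_k\le\kappa}M_k\,\frac{d\kappa}{\kappa^2}\le3\int_0^\infty\frac{M(\kappa)}{\kappa^2}\,d\kappa<\infty .
$$
Choose $k_0$, depending only on $\Lambda$ and $s$, so large that
$$
\sum_{k\ge k_0}2\delta_k\le\min(s,1),\qquad \sum_{k\ge k_0}G_k^{-1}\le\frac1{10},
$$
and so that, for all $k\ge k_0$, Lemma 4 applies and $1/\delta_k\le G_k$. The last requirement can be met by (9). Let $t_{k_0}=0$ and $t_{k+1}=t_k+2\delta_k$. Then $t_k\uparrow t_\infty\le s$.

**The coupling.** Replace $h$ and $\tilde h$ by their projections. Let $x$ solve (7) from $a$. We construct $\tilde x$, starting from $\tilde a$, one stage at a time. Write $\Delta=x-\tilde x$ and $r_t=h_t-\tilde h_t$.

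At time $t_k$, apply Lemma 4 to $r_{t_k}$ with cutoff $\kappa_k$. Translate the resulting function to $[t_k,t_k+\delta_k]$, extend it by zero, and call it $f_k$. On $[t_k,t_{k+1}]$, solve
$$
d\tilde x=\big[b(x)-f_k'+\gamma_k\zeta\big]dt+g(\tilde x)\,dW,\qquad \zeta=\Delta-f_k .
$$
This is a Lipschitz equation with adapted, square-integrable data. It is (7) with the additional drift
$$
q=b(x)-b(\tilde x)-f_k'+\gamma_k\zeta .
$$
The tracking error obeys
$$
d\zeta=-\gamma_k\zeta\,dt+[g(x)-g(\tilde x)]\,dW .
$$

**One stage.** Define
$$
V_k=\mathbb E\big[\Delta(t_k)^2+\|\Pi_{\kappa_k}r_{t_k}\|^2\big],\qquad U_k=\mathbb E\|r_{t_k}\|^2 .
$$
We have $|g(x)-g(\tilde x)|^2\le2K^2(\zeta^2+f_k^2)$ and $\gamma_k\ge2K^2$. Itô's formula and Lemma 4 give
$$
\frac d{dt}\mathbb E\zeta^2\le-\gamma_k\mathbb E\zeta^2+2K^2G_kV_k .
$$
Since $\zeta(t_k)=\Delta(t_k)$, it follows that $\mathbb E\zeta(t)^2\le V_ke^{-\gamma_k(t-t_k)}+G_k^{-5}V_k$. Using $2\delta_k\le1$ and $1/\delta_k\le G_k$, we obtain
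$$
\mathbb E\int_{t_k}^{t_{k+1}}\zeta^2dt\le2G_k^{-5}V_k,\qquad \mathbb E\Delta(t_{k+1})^2\le2G_k^{-5}V_k. \tag{12}
$$
In particular,
$$
U_{k+1}-U_k=\mathbb E\int_{t_k}^{t_{k+1}}\Delta^2dt\le3G_kV_k. \tag{13}
$$

Let $r^*$ be the history at time $t_k+\delta_k$ obtained by continuing $r_{t_k}$ with the ideal input $f_k$. Lemma 4 gives $\Pi_{\kappa_k}r^*=0$ and $\mathbb E\|r^*\|^2\le U_k+G_kV_k$. The actual history $r_{t_{k+1}}$ is $S_{\delta_k}r^*$ plus the time reversal of $\zeta$ on this stage.

Since $|\Lambda_{\kappa_{k+1}}|\le3M_k$, the square of the factor in (10) is at most $9^{3M_k}e^{-100M_k}\le G_k^{-13}$. Combining this with (12),
$$
V_{k+1}\le2G_k^{-13}(U_k+G_kV_k)+6G_k^{-5}V_k. \tag{14}
$$

**Iteration.** Put $B=G_{k_0}^8\big(\Delta(0)^2+\|r_0\|^2\big)$. We claim that
$$
V_k\le BG_k^{-8},\qquad U_k\le B\qquad(k\ge k_0). \tag{15}
$$
Both bounds hold at $k_0$. Suppose they hold through $k$. Then (13) gives
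$$
U_{k+1}\le B\Big(G_{k_0}^{-8}+3\sum_{j\ge k_0}G_j^{-7}\Big)\le B,
$$
and (14) gives
$$
V_{k+1}\le10BG_k^{-13}\le BG_k^{-12}=BG_{k+1}^{-8}.
$$
This proves (15). The cost of one stage is therefore
$$
\mathbb E\int_{t_k}^{t_{k+1}}q^2dt\le3\big(3K^2G_k+G_k+8K^4G_k^7\big)V_k\le\frac{36K^4B}{G_k},
$$
and the total cost is at most $4K^4B$.

**Conclusion.** Both $q$ and $\Delta$ are square integrable in expectation on $[0,t_\infty)$. Hence $\Delta$ extends continuously to $t_\infty$. By (15), $\Delta(t_\infty)=0$ and $\langle r_{t_\infty},e_\lambda\rangle=0$ for every $\lambda\in\Lambda$, almost surely. After $t_\infty$, take $q=0$, so that $\tilde x=x$. Then
$$
(\tilde x(s),\Pi\tilde h_s)=(x(s),\Pi h_s).
$$

By Girsanov's theorem, the relative entropy of the path $\tilde x$ with respect to the solution of (7) from $\tilde a$ is at most $(2g_0^2)^{-1}\mathbb E\int q^2dt$. To justify this without Novikov's condition, switch off $q$ when $\int q^2dt$ reaches $n$, and let $n\to\infty$ using lower semicontinuity of relative entropy. Passing from paths to their final states proves (8). ∎

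## 5 Predictive information for the filtered model

We return to (1) at $\tau=0$. Proposition 3 does not apply directly, because the coefficients grow at infinity and the noise vanishes at the absorbing state. We will describe the past to a precision set by the current noise level, and refine the description when the trajectory makes a large excursion during the gap. All constants in this section are independent of $T$.

Let $\nu=\alpha/2-1$ and $y=x^{-\nu}$. This is the coordinate used in [2] to make the noise additive. Define
$$
Q=\lceil y(T)\rceil,\qquad \bar x=Q^{-1/\nu},\qquad \varepsilon=\bar x^{\alpha/2},\qquad
\varphi(u)=\frac{x(T-u)-\bar x}{\varepsilon}\quad(0\le u\le T).
$$
Let $\mathsf m$ be the least integer $m\ge0$ for which $2^{-m}\bar x\le x(t)\le2^m$ throughout $[T,T+s]$. Appendix C shows that
$$
\mathbb EQ\le C(1+T),\qquad \mathbb E\big(Q-\lceil y(T+s)\rceil\big)^2\le C,\qquad \mathbb P(\mathsf m=m)\le C2^{-60m}, \tag{16}
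$$
and, for $u,u'\in[0,T]$ with $|u-u'|\le1$,
$$
\mathbb E\varphi(u)^2\le C(1+u)^C,\qquad \mathbb E|\varphi(u)-\varphi(u')|^2\le C(1+u)^C|u-u'|. \tag{17}
$$

Since $\sum_{j\in\mathbb Z}(1+j^2)^{-1}<4$, every integer random variable $J$ satisfies
$$
H(J)\le\mathbb E\log\big(4(1+J^2)\big). \tag{18}
$$
Thus $H(Q)$ is finite, and (16) gives
$$
I_x(T|s)\ge H(Q)-H\big(Q-\lceil y(T+s)\rceil\big)\ge H(Q)-C. \tag{19}
$$
We now prove the matching bound
$$
I_\chi(T|s)\le H(Q)+C. \tag{20}
$$

**Describing the past.** Fix $m\ge0$, and put $R=2^m$ and $n=R^{14}$. For every grid point $0\le i/n<\min(T,n)$, record the integer $J_i^{(m)}=\lfloor n\varphi(i/n)\rfloor$. Let $\varphi_m$ equal $J_i^{(m)}/n$ on $[i/n,(i+1)/n)$, and zero elsewhere. The true initial condition $a=(x(T),h_T)$ is approximated by
$$
a_m=\big(\bar x+\varepsilon\varphi_m(0),\ (\bar x+\varepsilon\varphi_m)\mathbf 1_{[0,T]}\big).
$$
By (17), $\mathbb E|\varphi(u)-\varphi_m(u)|^2\le C(1+u)^C/n$ for $u<\min(T,n)$. For $n\le u\le T$, the same bound follows from the first estimate in (17), after increasing $C$. Let $\rho_m^2$ be the squared distance between $a$ and $a_m$ that appears in (8). Then (11) yields
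$$
\mathbb E\big[\rho_m^2/\varepsilon^2\big]\le C/n. \tag{21}
$$

Consider the discrete variable $\mathcal S=(Q,\mathsf m,J^{(\mathsf m)})$. At level $m$ there are at most $n^2=2^{28m}$ recorded integers. By (17), the logarithm in (18) has $L^2$ norm at most $C(1+m)$ for each of them. Apply (18) conditionally on $\mathsf m$, and then use the Cauchy–Schwarz inequality and (16). This gives $H(\mathsf m)\le C$ and
$$
H(\mathcal S)\le H(Q)+H(\mathsf m)+C\sum_m\mathbb P(\mathsf m=m)^{1/2}\,2^{28m}(1+m)\le H(Q)+C. \tag{22}
$$

**Bounding the remaining information.** Condition on the past $X=x_{[0,T]}$. In both coefficients of (1), replace $x$ by its nearest point in $[\bar x/R,R]$. The resulting equation has the form (7), with
$$
K\le CR^2,\qquad g_0\ge\sqrt2\,\sigma\varepsilon R^{-2}.
$$
Let $P_m$ and $\tilde P_m$ be the laws of its state after time $s$, started from $a$ and $a_m$ respectively. Proposition 3 and (21) give
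$$
\mathbb E\,D(P_m\|\tilde P_m)\le CR^{12}/n=C4^{-m}. \tag{23}
$$
Note that $\tilde P_m$ depends only on $(Q,m,J^{(m)})$.

Write $Z=(x(T+s),\Pi h_{T+s})$ and $\pi_m=\mathbb P(\mathsf m=m\mid X)$. On $\{\mathsf m=m\}$, the true and the modified solutions from $a$ coincide. Hence the measure $\mathbb P(Z\in\cdot\,,\mathsf m=m\mid X)$ is dominated by $P_m$. Denote the densities of these two measures with respect to $\tilde P_m$ by $\psi\le\Psi$.

For $\Psi\ge2$ one has $\Psi\log\Psi\le4(\Psi\log\Psi-\Psi+1)$, and the right side is nonnegative for all $\Psi\geq 0$. Splitting the integral at $\Psi=2$ therefore gives
$$
\int\psi\log\frac{\psi}{\pi_m}\,d\tilde P_m\le\pi_m\log\frac2{\pi_m}+4D(P_m\|\tilde P_m).
$$
The information $I[X;Z\mid\mathcal S]$ is at most the mean relative entropy of the law of $Z$ given $(X,\mathcal S)$ with respect to any law depending only on $\mathcal S$. We choose $\tilde P_{\mathsf m}$. Summing the last inequality over $m$, averaging over $X$, and using (23), we find
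$$
I[X;Z\mid\mathcal S]\le H(\mathsf m)+\log2+C\sum_m4^{-m}\le C .
$$
By Lemma 1, $I_\chi(T|s)=I[X;Z]\le H(\mathcal S)+I[X;Z\mid\mathcal S]$. With (22), this proves (20). Equations (3), (19) and (20) prove Theorem 1(b). ∎

*Proof of Theorem 2(b).* Taking $\Lambda=\{1\}$ above shows that $I_x(T|s')=H(Q)+O(1)$ for each fixed $s'>0$. If $\ell$ vanishes outside $[0,w]$, the future record is a function of $x_{[T+s-w,\infty)}$. Hence
$$
I_x(T|s)\le I_\chi(T|s)\le I_x(T|s-w),
$$
and the outer terms differ by a bounded amount. ∎

We have not used the asymptotic formula of [2]. In fact, (16) implies $H(Q)\le\log(1+T)+C$, so the prefactor of the logarithm cannot exceed one, whereas the value reported there exceeds three.

## 6 Discussion

For the critical model of [2], the proposed invariance holds for compactly supported kernels when the gap exceeds the support. It extends to no other kernel that decays faster than exponentially. Among superpositions of real exponentials, it extends exactly as far as Müntz's condition.

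This condition distinguishes ordinary detectors. Diffusion along a rod has rates proportional to $j^2$ and preserves the divergent term. Diffusion on a square plate has rates proportional to $j^2+k^2$. These numbers include all primes congruent to $1$ modulo $4$, whose reciprocals have a divergent sum. If all these rates occur in the kernel, the information is infinite.

The instantaneous term in (2) is not essential. Suppose $\chi=\ell*x$, with $\ell$ as in (4), $\ell(0)\neq0$, and $\int\lambda\,d|\mu|<\infty$. Then $\chi'/\ell(0)$ has the form (2) with the same rates, and $\chi(T+s)$ is a function of $\Pi h_{T+s}$. Theorem 1 therefore holds for these low-pass detectors too.

The restriction to real rates does matter. Let $\chi=x+z$, where
$$
z'(t)=-2z(t)+z(t-1)+x(t)
$$
and $z=0$ for $t\le0$. The kernel is local, with transform $1/(p+2-e^{-p})$. Its complex rates satisfy the Blaschke condition $\sum\operatorname{Re}\lambda/(1+|\lambda|^2)<\infty$. Nevertheless, the future determines the past. The record after time $t$ gives $x$ and $z$ after $t$. The equation then gives $z$ after $t-1$, the quadratic variation of $z'$ gives $x$ after $t-1$, and the procedure repeats. We do not have a criterion that covers all oscillatory kernels.

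Finally, our results concern exact, continuous records. This is the limit adopted in [2], where the sampling step tends to zero at a fixed gap. We make no claim about a fixed sampling step or added measurement noise. The lower bounds show that a gap alone is not a sufficient ultraviolet cutoff: the fine structure of a filtered future can reveal the entire past.

## Appendix A. Cancelling the slow modes

We prove Lemma 4 by cutting off a flat output, a standard device in control theory [17]. Replace $h$ by $\Pi_\kappa h$, which does not change the required moments. Let $n=|\Lambda_\kappa|\ge1$ and
$$
P(p)=\prod_{\lambda\in\Lambda_\kappa}(1+p/\lambda).
$$
Put $k(v)=h(-v)\mathbf 1_{v<0}$, and let $z\in H^n(\mathbb R)$ be the solution of $P(\partial)z=k$ given by the Fourier transform. Since $|\omega|^j\le\kappa^j|P(i\omega)|$ for $0\le j\le n$,
$$
\|z^{(j)}\|\le\kappa^j\|h\|\qquad(0\le j\le n).
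$$

One more derivative is available on the positive half-line. Let $c_\kappa=\prod_{\Lambda_\kappa}\lambda\le\kappa^n$. The derivative of $z^{(n)}-c_\kappa k$ is obtained from $k$ by the Fourier multiplier
$$
c_\kappa\, i\omega\Big(\prod_{\lambda\in\Lambda_\kappa}\frac{i\omega}{i\omega+\lambda}-1\Big).
$$
Telescoping the product bounds its modulus by $c_\kappa\sum_{\Lambda_\kappa}\lambda\le n\kappa^{n+1}$. As $k$ vanishes on $(0,\infty)$,
$$
\|z^{(n+1)}\|_{L^2(0,\infty)}\le n\kappa^{n+1}\|h\| .
$$

Let $1-\theta$ be the distribution function of a sum of $n+1$ independent uniform variables on $[0,\delta/(n+1)]$. Then $\theta\in C^n$ equals one for $v\le0$ and zero for $v\ge\delta$. For $M(\kappa)\geq1$, (9) gives
$$
\|\theta^{(j)}\|_\infty\le\big(2(n+1)/\delta\big)^j\le\kappa^j\qquad(0\le j\le n+1).
$$

Define $f$ by $P(\partial)(\theta z)=k+f$. It is supported in $[0,\delta]$. It vanishes at both endpoints, because $P(\partial)z=0$ on $(0,\infty)$ and the first $n$ derivatives of $\theta$ vanish at $0$ and $\delta$. For $\lambda\in\Lambda_\kappa$, integration by parts gives
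$$
\int e^{\lambda v}(k+f)\,dv=P(-\lambda)\int e^{\lambda v}\theta z\,dv=0 .
$$
These are the required moment identities.

Leibniz's rule gives $\|(\theta z)^{(j)}\|_{L^2(0,\delta)}\le n(2\kappa)^j\|h\|$ for $j\le n+1$. Since $P$ has positive coefficients,
$$
\|f'\|\le2n\kappa\,P(2\kappa)\,\|h\| .
$$
The inequality $1+2r\le(1+r^2)^2$ for $r\ge1$ shows that $P(2\kappa)\le e^{2M}$, where $M=M(\kappa)$. By (9), the prefactor is at most $4\lambda_1Me^{5M/2}$, which is below $e^{3M}$ for large $\kappa$. Finally, $\sup|f|^2\le\delta\|f'\|^2\le\|f'\|^2$. ∎

## Appendix B. Decay of the fast modes

Let $\Gamma\subset[\kappa,\infty)$ be finite, and let $f$ be a linear combination of the $e_\lambda$ with $\lambda\in\Gamma$. We first show that
$$
\|e^{\kappa u/2}f\|\le\Theta\|f\|,\qquad \Theta=\prod_{\lambda\in\Gamma}\frac{2\lambda+\kappa}{2\lambda-\kappa}\le3^{|\Gamma|}. \tag{24}
$$
The rational function
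$$
F(p)=\hat f(p)\prod_{\lambda\in\Gamma}\frac{p+\lambda}{p-\lambda}
$$
vanishes at infinity and has poles only in the right half-plane. It belongs to $H^2$ of the left half-plane, so its $L^2$ norm on the line $\operatorname{Re}p=-\kappa/2$ is at most its norm on the imaginary axis. On the first line $|\hat f|\le\Theta|F|$, and on the second $|\hat f|=|F|$. Plancherel's theorem proves (24).

To obtain (11), take $\kappa=\lambda_1$ and let $\Gamma$ increase to $\Lambda$. The products $\Theta$ stay bounded because $\sum1/\lambda<\infty$. Duality then gives $\|\Pi h\|\le C\|e^{-\lambda_1u/2}h\|$.

For (10), suppose $\Pi_\kappa h=0$. Then $\hat h$ vanishes on $\Lambda_\kappa$, so
$$
\hat h=\mathcal B\,\hat h_1,\qquad \mathcal B(p)=\prod_{\lambda\in\Lambda_\kappa}\frac{p-\lambda}{p+\lambda},\qquad \|h_1\|=\|h\| .
$$
Let $h_2$ be the projection of $S_th_1$ onto the exponentials with rates in $\Gamma=\Lambda_{\kappa'}\setminus\Lambda_\kappa$. By (24) and duality,
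$$
\|h_2\|\le3^{|\Gamma|}e^{-\kappa t/2}\|h\| .
$$
The transforms $\mathcal B\hat h_2$ and $e^{-tp}\hat h$ agree on $\Gamma$, and both vanish on $\Lambda_\kappa$. Thus $S_th$ has the same projection under $\Pi_{\kappa'}$ as a function of norm $\|h_2\|$. This proves (10). ∎

## Appendix C. Bounding fluctuations of the history

Let $\tau=0$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $p\ge2$, the generator of (1) maps $x^p$ to
$$
-px^{p+2}+\sigma^2p(p-1)x^{p+\alpha-2}\le C_p-x^p,
$$
where we used $\alpha<4$. Itô's formula for $e^tx^p$, with localization, shows that $\sup_t\mathbb Ex(t)^p<\infty$.

The variable $y=x^{-\nu}$ obeys
$$
dy=\big[\nu x^{2-\nu}+\sigma^2\nu(\nu+1)x^\nu\big]dt-\sqrt2\,\sigma\nu\,dW .
$$
Since $0<\nu<1$, the drift contains only positive powers of $x$. The Burkholder–Davis–Gundy inequality therefore gives, uniformly in $t,v\geq0$,
$$
\Big\|\sup_{[t,t+v]}x\Big\|_p\le C_p(1+v),\qquad
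\Big\|\sup_{[t,t+v]}|y-y(t)|\Big\|_p\le C_p(\sqrt v+v). \tag{25}
$$
As $|Q-y(T)|\le1$, this proves the first two bounds in (16).

Since $Q\ge1$,
$$
\frac{\bar x}{x(t)}\le\big(1+|y(t)-Q|\big)^{1/\nu},\qquad
\frac{x(t)}{\bar x}\le\big(1+x(t)^\nu|y(t)-Q|\big)^{1/\nu}. \tag{26}
$$
By definition, $2^{\mathsf m}\le2\max(1,\sup x,\sup\bar x/x)$, with the suprema taken over the gap. Equations (25) and (26) bound every moment of this quantity uniformly in $T$. Markov's inequality gives the last bound in (16).

Finally, $|dx/dy|=x^{1+\nu}/\nu$ and $\varepsilon=\bar x^{1+\nu}$. For any $x_1,x_2>0$, the mean value theorem yields
$$
\frac{|x_1-x_2|}{\varepsilon}\le\frac1\nu\Big(\frac{\max(x_1,x_2)}{\bar x}\Big)^{1+\nu}\big|x_1^{-\nu}-x_2^{-\nu}\big| .
$$
Apply this to the pairs $(x(T-u),\bar x)$ and $(x(T-u),x(T-u'))$. By (25) and (26), every moment of the ratio in parentheses is bounded by a polynomial in $u$. The Cauchy–Schwarz inequality and (25) now give (17). ∎

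## References

1. W. Bialek, I. Nemenman and N. Tishby, Predictability, complexity, and learning. *Neural Comput.* 13, 2409 (2001).
2. M. Tchernookov and I. Nemenman, Predictive information in a nonequilibrium critical model. arXiv:1212.3896.
3. Y. Ding and X. Xiang, An entropic characterization of long memory stationary process. arXiv:1604.05453.
4. L. M. Li, Some notes on mutual information between past and future. *J. Time Ser. Anal.* 27, 309 (2006).
5. B. C. Geiger and G. Kubin, Some results on the information loss in dynamical systems. arXiv:1106.2404.
6. M. S. Derpich, M. Müller and J. Østergaard, The entropy gain of linear time-invariant filters and some of its implications. arXiv:1512.03655.
7. M. Scheutzow, Exponential growth rates for stochastic delay differential equations. *Stoch. Dyn.* 5, 163 (2005).
8. M. Hairer, J. C. Mattingly and M. Scheutzow, Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Relat. Fields* 149, 223 (2011).
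9. G. Da Prato and J. Zabczyk, *Stochastic Equations in Infinite Dimensions*. Cambridge University Press (1992).
10. H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Ration. Mech. Anal.* 43, 272 (1971).
11. Y. Hamaguchi, Markovian lifting and asymptotic log-Harnack inequality for stochastic Volterra integral equations. arXiv:2304.06683.
12. R. G. Douglas, H. S. Shapiro and A. L. Shields, Cyclic vectors and invariant subspaces for the backward shift operator. *Ann. Inst. Fourier* 20, 37 (1970).
13. B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society (1996).
14. G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20, 335 (1995).
15. Q. Lü, Some results on the controllability of forward stochastic heat equations with control on the drift. *J. Funct. Anal.* 260, 832 (2011).
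16. F.-Y. Wang, Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.* 39, 1449 (2011).
17. P. Martin, L. Rosier and P. Rouchon, Null controllability of the heat equation using flatness. *Automatica* 50, 3067 (2014).
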